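# Distance to ill-posedness for systems of linear equations and inequalities: A short proof by separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note deals with systems of linear inequalities and equations in $\mathbb R^n$ under uniform perturbations of their coefficient vectors. For arbitrarily many inequalities and finitely many equations, Cánovas, Gómez-Senent and Parra proved that the distance to ill-posedness, when finite, equals the distance from the origin to the boundary of a generally nonconvex set $G\subset\mathbb R^{n+1}$. They also proved that it then equals the distance to the boundary of the set of strongly inconsistent systems. We give a short proof of both equalities, and of the accompanying classification of systems, using only convex separation in $\mathbb R^{n+1}$. The proof does not use the stability theory of inequality systems, and it allows any number of equations.

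**Key words.** Linear semi-infinite systems, stability, distance to ill-posedness, separation of convex sets.

**AMS Subject Classification.** 90C34, 15A39, 90C05, 65F22.

## 1 Introduction

The object of this note is the system, in $\mathbb R^n$,
$$\sigma:=\{a_t'x\ge b_t,\ t\in T;\ \ a_s'x=b_s,\ s\in S\},\tag{1}$$
where the prime denotes transposition and $T,S$ are disjoint sets with $I:=T\cup S\neq\varnothing$. No assumption is made on the coefficient vectors $c_i:=\binom{a_i}{b_i}\in\mathbb R^{n+1}$, $i\in I$.

Fix any norm on $\mathbb R^{n+1}$. The space $\Omega$ of all systems (1) with these index sets carries the extended distance
$$d(\sigma,\tilde\sigma):=\sup_{i\in I}\|c_i-\tilde c_i\|\in[0,+\infty].$$
We write $\Omega_c$ for the consistent systems and $\Omega_i$ for the inconsistent ones. The subset $\Omega_s\subset\Omega_i$ consists of the *strongly inconsistent* systems, those having an inconsistent finite subsystem. Following Renegar [11], $d(\sigma,bd(\Omega_c))$ is called the *distance to ill-posedness*, and $\Omega_\infty$ is the set of systems for which it is infinite.

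The main theorem of Cánovas, Gómez-Senent and Parra [1, Theorem 9], stated there for $1\le |S|\le n$, asserts that
$$d(\sigma,bd(\Omega_c))=d(\sigma,bd(\Omega_s))=d(0_{n+1},bd(G))\qquad\text{for all }\sigma\in\Omega\setminus\Omega_\infty,\tag{2}$$
where $G$ is the set defined in (3) below. The case without equations is due to Cánovas, López, Parra and Toledo [2].

Several other works treat related distances. Freund and Vera [3] give a program for the distance to inconsistency of a consistent finite-dimensional conic system, and Hladík and Rohn [7] compute componentwise radii of solvability and unsolvability of finite systems. Ioffe [8] studies the distance to infeasibility of feasible convex systems in Banach spaces. Goberna, Jeyakumar and Li [4] bound the radius of robust feasibility of conic programs by means of a set analogous to $G$. For (2) in full, with infinitely many constraints, equations and a possibly inconsistent nominal system, we know of no proof other than the one in [1].

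That proof splits each equation into two inequalities and imports the distance formula and the topological results of [2]. It also applies the stability theorem of [6] to each choice of signs for the equations. It then describes the interiors and boundaries of $\Omega_c$ and $\Omega_s$, and finally establishes (2) in three cases.

Here we compute the distances from $\sigma$ to $\Omega_c$, to $\Omega_s$ and to their complements directly. This takes four inequalities, each a few lines long, which hold whether or not $\sigma$ is consistent. Formula (2) follows by taking a maximum, and the description of interiors and boundaries becomes a corollary. No splitting, enumeration of signs or result on inequality systems is needed.

The individual devices are known. Lemma 1 belongs to the classical consistency theory [5, Theorem 4.4]. The perturbation by signs of multipliers appears in [1, Theorem 6] and in [4], and the lower bound in Proposition 1 is close to [1, Lemmas 1 and 2]. Lemma 3 adapts [1, Proposition 2], and identity (7) is essentially [1, Remark 1]. The rank-one correction in Proposition 2 comes from backward error analysis [9, 12]; see [10] for rank-one perturbations of conic systems. The tilting of a hyperplane in the same proof is the one used for [13, Theorem 12.1]. Our contribution is to combine these devices into a direct argument, and all of them are proved below.

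Section 2 contains the notation and two elementary lemmas, Section 3 the four inequalities, and Section 4 the proof of (2) and the classification of systems.

## 2 Preliminaries

The symbols $int$, $cl$, $bd$ and $ext$ stand for interior, closure, boundary and exterior, and $X^c$ is the complement of $X$. The distance to the empty set is $+\infty$. The dual norm is $\|y\|_*:=\max\{y'u:\|u\|=1\}$, and $e:=\binom{0_n}{1}$.

Let $\Lambda$ be the convex cone of finitely supported functions $\lambda:I\to\mathbb R$ with $\lambda_t\ge0$ for $t\in T$. Put
$$|\lambda|:=\sum_{i\in I}|\lambda_i|,\qquad c(\lambda):=\sum_{i\in I}\lambda_ic_i,$$
and associate with $\sigma$ the sets $G\subset H\subset K$ given by
$$\begin{aligned}
G&:=\{c(\lambda)-\nu e:\ \lambda\in\Lambda,\ \nu\ge0,\ |\lambda|=1\},\\
H&:=\{c(\lambda)-\nu e:\ \lambda\in\Lambda,\ \nu\ge0,\ |\lambda|\le1\},\\
K&:=\{c(\lambda)-\nu e:\ \lambda\in\Lambda,\ \nu\ge0\}.
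\end{aligned}\tag{3}$$
In the setting of [1] these are the sets with the same names. The set $K$ is a convex cone. The set $H$ is convex and contains $0_{n+1}$, every $c_t$ and every $\pm c_s$. Objects associated with a second system $\tilde\sigma$ carry a tilde. If $d(\sigma,\tilde\sigma)<+\infty$, then
$$\|c(\lambda)-\tilde c(\lambda)\|\le d(\sigma,\tilde\sigma)\,|\lambda|\qquad(\lambda\in\Lambda).\tag{4}$$

The only result we quote is the following.

**Separation theorem** [13, Theorems 11.3 and 11.4]. *If $D\subset\mathbb R^{n+1}$ is nonempty and convex and $w\notin D$, there is $y$ with $\|y\|_*=1$ and $\sup_{v\in D}y'v\le y'w$. If $w\notin cl(D)$, the inequality can be made strict.*

When $D$ is a cone, this supremum is finite and therefore equal to $0$.

**Lemma 1** *For every $\sigma\in\Omega$ the following statements hold:*

(i) *If some $y$ satisfies $y'e>0$, $y'c_t\le0$ for $t\in T$, and $y'c_s=0$ for $s\in S$, then $\sigma\in\Omega_c$;*

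(ii) *If $e\in K$, then $\sigma\in\Omega_s$;*

(iii) *If $\sigma\in\Omega_i$, then $e\in cl(K)$.*

**Proof.** (i) Rescale $y$ to the form $\binom{-x}{1}$. Then $x$ solves $\sigma$.

(ii) If $c(\lambda)=(1+\nu)e$, the finitely many constraints in the support of $\lambda$ combine to give $0\ge1+\nu$.

(iii) If $e\notin cl(K)$, separation gives $y$ that is nonpositive on $K$ and has $y'e>0$. Since $K$ contains all $c_t$ and $\pm c_s$, part (i) shows that $\sigma\in\Omega_c$. ■

The hypothesis $\sigma\notin\Omega_\infty$ will be used only through the next lemma.

**Lemma 2** *If $\sigma\in\Omega\setminus\Omega_\infty$, there exist $y_0\in\mathbb R^{n+1}$ and $M\ge0$ such that*
$$y_0'e=1\qquad\text{and}\qquad y_0'c(\lambda)\le M|\lambda|\quad\text{for all }\lambda\in\Lambda.$$

**Proof.** As $bd(\Omega_c)\subset cl(\Omega_c)$, some $\tilde\sigma\in\Omega_c$ lies at finite distance from $\sigma$. Let $x$ solve $\tilde\sigma$ and put $y_0:=\binom{-x}{1}$. Then $y_0'\tilde c(\lambda)\le0$ on $\Lambda$, so by (4) we may take $M:=\|y_0\|_*\,d(\sigma,\tilde\sigma)$. ■

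## 3 Stability of consistency and inconsistency

Throughout this section $\sigma\in\Omega\setminus\Omega_\infty$, and $y_0$, $M$ are as in Lemma 2. Put
$$\alpha:=d(0_{n+1},G),\qquad \beta:=d(0_{n+1},H^c).\tag{5}$$
The following theorem collects the results of the section.

**Theorem 1** *For $\sigma\in\Omega\setminus\Omega_\infty$ one has*
$$d(\sigma,\Omega_i)=d(\sigma,\Omega_s)=\alpha\qquad\text{and}\qquad d(\sigma,\Omega_c)=d(\sigma,\Omega_s^c)=\beta.$$

**Proof.** Combine the inclusions $\Omega_s\subset\Omega_i$ and $\Omega_c\subset\Omega_s^c$ with Propositions 1 and 2 below. ■

### 3.1 Distance to inconsistency

**Proposition 1** *For $\sigma\in\Omega\setminus\Omega_\infty$ one has $d(\sigma,\Omega_s)\le\alpha\le d(\sigma,\Omega_i)$.*

**Proof.** Take $w=c(\lambda)-\nu e\in G$, with $|\lambda|=1$ and $\nu\ge 0$, and take $\varepsilon>0$. Define $\tilde\sigma$ by
$$\tilde c_i:=c_i-\operatorname{sign}(\lambda_i)\,(w-\varepsilon e),\qquad i\in I.$$
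Then $\tilde c(\lambda)=(\nu+\varepsilon)e$, so $\tilde\sigma\in\Omega_s$ by Lemma 1(ii). Since $d(\sigma,\tilde\sigma)\le\|w-\varepsilon e\|$, letting $\varepsilon\downarrow0$ and taking the infimum over $w$ proves the first inequality.

For the second, suppose that some $\tilde\sigma\in\Omega_i$ has $\delta:=d(\sigma,\tilde\sigma)<\alpha$. Lemma 1(iii) gives $\lambda^r\in\Lambda$ and $\nu_r\ge0$ with $\tilde c(\lambda^r)-\nu_re\to e$. Put $v_r:=c(\lambda^r)-(\nu_r+1)e$. We have $v_r/|\lambda^r|\in G$ whenever $\lambda^r\ne0$. Together with (4), this gives
$$\alpha|\lambda^r|\le\|v_r\|\le\delta|\lambda^r|+o(1).$$
Hence $|\lambda^r|\to0$ and $v_r\to0_{n+1}$. This contradicts $y_0'v_r\le M|\lambda^r|-1$. ■

### 3.2 Distance to consistency

**Proposition 2** *For $\sigma\in\Omega\setminus\Omega_\infty$ one has $d(\sigma,\Omega_c)\le\beta\le d(\sigma,\Omega_s^c)$.*

**Proof.** Take $w\notin H$. Separation gives $y$ with $\|y\|_*=1$ and $y'h\le\|w\|$ for all $h\in H$. Since $-\nu e\in H$ for all $\nu\ge0$, we have $y'e\ge0$. For $\varepsilon>0$, the vector $z:=y+\varepsilon y_0$ therefore satisfies
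$$z'e>0\qquad\text{and}\qquad z'h\le\|w\|+\varepsilon M\quad(h\in H).\tag{6}$$
Choose $u$ with $z'u=1$ and $\|u\|=1/\|z\|_*$, and define $\tilde\sigma$ by
$$\tilde c_t:=c_t-\max\{z'c_t,0\}\,u\quad(t\in T),\qquad \tilde c_s:=c_s-(z'c_s)\,u\quad(s\in S).$$
Then $z'\tilde c_t\le0$ and $z'\tilde c_s=0$, so $\tilde\sigma\in\Omega_c$ by Lemma 1(i). Applying (6) to $c_t$ and $\pm c_s$, we obtain
$$d(\sigma,\Omega_c)\le d(\sigma,\tilde\sigma)\le\frac{\|w\|+\varepsilon M}{\|y+\varepsilon y_0\|_*}\longrightarrow\|w\|\qquad(\varepsilon\downarrow0).$$
Taking the infimum over $w$ proves the first inequality.

For the second, let $\tilde\sigma\notin\Omega_s$ with $\delta:=d(\sigma,\tilde\sigma)<+\infty$. By Lemma 1(ii), $e\notin\tilde K$, so some $y$ with $\|y\|_*=1$ is nonpositive on $\tilde K$. By (4), $y'h\le\delta$ for all $h\in H$. Choose $u$ with $\|u\|=y'u=1$. Then $\rho u\notin H$ for every $\rho>\delta$, and so $\beta\le\delta$. ■

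## 4 Distance to ill-posedness

It remains to express $\beta$ in terms of $G$.

**Lemma 3** *For every $\sigma\in\Omega$ one has $d(0_{n+1},G^c)=d(0_{n+1},H^c)$.*

**Proof.** If $0_{n+1}\notin int(H)$, both distances vanish, because $G\subset H$. Otherwise $H$ contains a positive multiple of $e$, so $c(\mu)=\kappa e$ for some $\kappa>0$ and some $\mu\in\Lambda$, necessarily nonzero. Let $h=c(\lambda)-\nu e\in H$, with $|\lambda|\le1$ and $\nu\ge0$. The function $\tau\mapsto|\lambda+\tau\mu|$ is continuous and unbounded on $\mathbb R_+$, so it equals $1$ at some $\tau\ge0$. Then
$$h=c(\lambda+\tau\mu)-(\nu+\tau\kappa)e\in G.$$
Thus $G=H$ in this case. ■

**Theorem 2** *For every $\sigma\in\Omega\setminus\Omega_\infty$,*
$$d(\sigma,bd(\Omega_c))=d(\sigma,bd(\Omega_s))=d(0_{n+1},bd(G)).$$

**Proof.** For a point $p$ and a subset $X$ of either $\Omega$ or $\mathbb R^{n+1}$,
$$d(p,bd(X))=\max\{d(p,X),\,d(p,X^c)\}.\tag{7}$$
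Indeed, "$\ge$" holds because $bd(X)=cl(X)\cap cl(X^c)$. For "$\le$", assume by symmetry that $p\in X$, and let $q\in X^c$ be at finite distance from $p$. The segment from $p$ to $q$ is connected, so it meets $bd(X)$, at a point within distance $d(p,q)$ of $p$.

By (7), Theorem 1 and Lemma 3, each of the three distances in the statement equals $\max\{\alpha,\beta\}$. ■

The classification in [1, Theorem 4] now follows.

**Corollary 1** *For $\sigma\in\Omega\setminus\Omega_\infty$ the following equivalences hold:*

(i) $\sigma\in int(\Omega_i)\iff\sigma\in int(\Omega_s)\iff0_{n+1}\in int(H)$;

(ii) $\sigma\in int(\Omega_c)\iff\sigma\in ext(\Omega_s)\iff0_{n+1}\in bd(H)\setminus bd(G)$;

(iii) $\sigma\in bd(\Omega_c)\iff\sigma\in bd(\Omega_s)\iff0_{n+1}\in bd(H)\cap bd(G)$.

**Proof.** By Theorem 1, the conditions on $\sigma$ mean $\beta>0$ in (i), $\alpha>0$ in (ii), and $\alpha=\beta=0$ in (iii). Clearly $0_{n+1}\in int(H)$ means $\beta>0$.

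Since $0_{n+1}\in H$, the condition $0_{n+1}\in bd(H)$ means $\beta=0$, which by Lemma 3 is equivalent to $0_{n+1}\notin int(G)$. So the last condition in (ii) says $0_{n+1}\notin cl(G)$, that is, $\alpha>0$. The last condition in (iii) says $0_{n+1}\in bd(G)$, that is, $\alpha=\beta=0$. ■

**Remark 1** The hypothesis of Theorem 2 cannot be dropped. Consider the system $\{x\ge t,\ t\in\mathbb N;\ 0x=1\}$ in $\mathbb R$, from [1, Example 1]. The conclusion of Lemma 2 fails for it, so it belongs to $\Omega_\infty$. However, $0_2\in G\subset\mathbb R_+\times\mathbb R$, so $d(0_2,bd(G))=0$.

**Remark 2** The cardinality of $S$ played no role. For $S=\varnothing$, $G$ is the hypographical set of [2], so Theorem 2 also reproves the distance formula of that paper for systems outside $\Omega_\infty$.
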